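\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{condi}{Condition}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hX}{\hat{\mathcal{X}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Gopt}{\mathsf{G}^{*}_n}
\newcommand{\Gb}{\mathsf{G}^{\mathrm{b}}_n}

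\begin{document}
\title{A Poisson Converse for Guessing Subject to Distortion:\\ Exact Asymptotics for Decoupled Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the moments of guessing subject to distortion up to a factor $1+o(1)$. The source is memoryless with finite alphabet and positive guessing exponent, the distortion level is positive, and the additive distortion measure satisfies a rank condition that holds for Hamming distortion, absolute error and squared error.
The main tool is a rigidity theorem for arbitrary lists at the rate-distortion limit: if guesses that cover a typical source sequence are pairwise conditionally independent in joint type, then they are mutually conditionally independent.
We deduce that independent random guessing is optimal, constant included, among \emph{decoupled} strategies, those in which two successful guesses are almost always nearly equal or nearly conditionally independent.
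Consequently, a strategy can gain a constant factor over random guessing only if it covers some sequence exponentially many times while the average multiplicity is still bounded.
For a uniform source with a difference distortion measure and balls of probability $v_n$, the best $\rho$-th moment of a decoupled strategy is $(1+o(1))\Gamma(1+\rho)v_n^{-\rho}$, and no strategy at all attains the sphere-covering constant $1/(1+\rho)$.
We also show that pairwise independent random guesses obey the same Poisson law as independent ones.
Whether every strategy is decoupled is left open.
\end{abstract}

\section{Introduction}
\subsection{Prior Work and Research Motivation}
A guesser submits reproduction sequences until one of them is within distortion $nD$ of a hidden source sequence $X^n$. If $G(X^n)$ is the number of submissions, the quantity of interest is the least possible value of $\E[G(X^n)^\rho]$ for a given $\rho>0$. The results closest to ours are the following.
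\begin{itemize}
\item[1)] Arikan and Merhav \cite{AM} found the \emph{exponent} of this moment. Saito and Matsushima \cite{SM} gave \emph{one-shot} bounds in terms of a R\'enyi entropy, extending the lossless bounds of Arikan \cite{Arikan}. At blocklength $n$ their two bounds differ by a factor of order $n^\rho$.
\item[2)] Kuzuoka \cite{Kuzuoka} showed that \emph{independent random guesses} lose at most a factor $O(n^\rho)$ for integer $\rho$. Cohen and Merhav \cite{CM} gave universal random strategies with the optimal exponent.
\item[3)] In lossy source coding, Tan \cite{Tan} (fixed length) and Fan \cite{Fan} (variable length) recently identified the \emph{logarithmic} term of the optimal description length. A constant factor in the guessing moment corresponds to the next, constant, term.
\item[4)] That constant depends on how much distortion balls must \emph{overlap}. Random balls of total probability $t$ cover a fraction $1-e^{-t}$ of the space, whereas the sphere-covering bound allows $\min\{t,1\}$. For spherical caps, Erd\H{o}s, Few and Rogers \cite{EFR} showed that some overlap is unavoidable. Hoehner and Kur \cite{HK} proved that $1-e^{-1}$ is asymptotically optimal at $t=1$ for antipodal arrangements of a growing number $e^{o(\sqrt n)}$ of caps in dimension $n$. Their proof uses a Gaussian correlation inequality and does not apply to finite alphabets or positive rates.
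\end{itemize}
In lossless guessing, planning pays. To find a uniform secret, enumeration needs on average about half as many guesses as independent sampling. This suggests the following question.
\begin{itemize}
\item[($\clubsuit$)] At a positive distortion level, can a planned list of guesses beat independent random guesses by a constant factor?
\end{itemize}

\subsection{Contributions}
All our results assume $D>0$ and the rank condition stated in Condition \ref{rank}.

The first contribution is a rigidity theorem, valid for every list of guesses at the rate-distortion limit. Among the guesses that cover a typical source sequence, pairwise conditional independence implies mutual conditional independence (Theorem \ref{rigid}). Thus two-point information about a list can control its overlaps of all orders.

The second contribution is a negative answer to ($\clubsuit$) for \emph{decoupled} strategies, which are defined by a condition on pairs of guesses. Such strategies obey the covering bound $1-e^{-t}$ (Theorem \ref{poisson}). For every memoryless source with positive guessing exponent, their optimal moment is asymptotically that of independent guessing (Theorem \ref{moment}). A list is decoupled whenever no sequence is covered exponentially often, and also whenever its distance spectrum is bounded by $e^{o(n)}$ times that of a random list (Theorem \ref{criteria}). A constant-factor gain therefore requires an exponentially large departure from random behavior.

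The third contribution is a derandomization. Every pairwise independent ensemble with permutation-invariant marginals has the Poisson covering statistics of an independent one (Theorem \ref{pairwise}).

We do not settle ($\clubsuit$) for all strategies. We know no strategy that fails to be decoupled, but we have not proved that none exists. For unrestricted strategies we prove less: overlaps of every order are unavoidable (Theorem \ref{poisson}), and for symmetric sources the sphere-covering constant is not attained (Theorem \ref{symmetric}).

Several ingredients have precedents. Entropy arguments constrain the empirical behavior of a single codeword of a good code in \cite{SV,WO}. The distance spectrum controls error exponents in \cite{SF}. The principle that invariance under independent motions forces a mixed Poisson law is taken from \cite{Liggett}. Here the motions of the guesses are driven by one common source sequence, and the main work is to prove that they are independent.

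\subsection{Organization of the Paper}
Section \ref{setup} gives the definitions, and Section \ref{previous} records known results. The theorems are stated in Section \ref{main} and proved in Section \ref{proofs} and the Appendix. Section \ref{errors} treats guessing with a positive error probability.

\section{Problem Setup} \label{setup}
Let $\cX$ and $\hX$ be finite alphabets. Let $d:\cX\times\hX\to[0,\infty)$ satisfy $\min_a d(x,a)=0$ for all $x$, and put $d_n(\bx,\bc)=\sum_{i=1}^n d(x_i,c_i)$. Fix $D>0$. We say that $\bc$ \emph{covers} $\bx$ if $d_n(\bx,\bc)\le nD$.

Logarithms are natural. We write $R(D,Q)$ for the rate-distortion function, $\cT(Q)$ for a type class, $\tp(\cdot)$ for a joint type and $\|\cdot\|$ for total variation distance. The following condition is assumed throughout.

\begin{condi} \label{rank}
For every $s>0$, the matrix $(e^{-s d(x,a)})_{x\in\cX,\,a\in\hX}$ has linearly independent columns.
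\end{condi}

This holds for Hamming distortion, and for $d(x,a)=|x-a|^p$ with $0<p\le2$ and $\cX=\hX\subset\mathbb{R}$. In these cases the matrix is positive definite.

The source $X^n$ is i.i.d.\ with a distribution $P$ of full support.

\begin{defi}
A \emph{guessing strategy} is a sequence $\bc_1,\bc_2,\ldots$ in $\hX^n$. Its guessing function $G(\bx)$ is the least $j$ such that $\bc_j$ covers $\bx$. The strategy is \emph{$D$-admissible} if $G$ is finite everywhere. The infimum of $\E[G(X^n)^\rho]$ over $D$-admissible strategies is denoted by $\Gopt$.
\end{defi}

\begin{defi}
A \emph{blind strategy} fixes types $q_1,q_2,\ldots$ on $\hX$ and draws its guesses independently, the $j$-th one uniformly from $\cT(q_j)$. The infimum of $\E[G(X^n)^\rho]$ over blind strategies is denoted by $\Gb$.
\end{defi}

Clearly $\Gopt\le\Gb$. Choosing the types at random cannot give a moment below $\Gb$.

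We analyze one source type class at a time. Call a distribution $Q$ on $\cX$ \emph{proper} if it has full support and $R(D,Q)>0$.

\begin{defi}
For $n$ in an infinite set, let $Q_n$ be an $n$-type and let $\mathcal{C}_n=(\bc_1,\ldots,\bc_{M_n})$ be a list in $\hX^n$. Let $\bX$ be uniform on $\cT(Q_n)$. For $L\ge0$ put
\[
\cN_L(\bx)=\{j: d_n(\bx,\bc_j)\le nD+L\},\qquad N=|\cN_0(\bX)|,\qquad t_n=\E[N].
\]
The sequence $(Q_n,\mathcal{C}_n)$ is \emph{critical} if $Q_n$ converges to a proper $Q$, $\log M_n\le nR(D,Q)+o(n)$, and $t_n$ is bounded. We then write $R=R(D,Q)$.
\end{defi}

\begin{defi}
Fix a critical sequence. A law $\mu$ of $(X,C_1,\ldots,C_k)$ on $\cX\times\hX^k$ is \emph{$L$-visible} if, for every $\delta>0$,
\[
\limsup_{n\to\infty}\PP\big[\|\tp(\bX,\bc_{j_1},\ldots,\bc_{j_k})-\mu\|<\delta \text{ for some distinct } j_1,\ldots,j_k\in\cN_L(\bX)\big]>0 .
\]
\emph{Visible} means $0$-visible. The critical sequence is \emph{decoupled} if every visible law with $k=2$ satisfies
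\[
I(C_1;C_2|X)=0\quad\text{or}\quad \PP[C_1=C_2]=1 .
\]
\end{defi}

By compactness of the simplex, the following holds for fixed $k$, $L$ and $\delta$.
\begin{itemize}
\item[(V)] With probability tending to one, every $k$-tuple of distinct indices in $\cN_L(\bX)$ has joint type with $\bX$ within $\delta$ of an $L$-visible law.
\end{itemize}
Decoupling therefore says that, for most source sequences, any two covering guesses are at Hamming distance $o(n)$ or are asymptotically conditionally independent.

Finally, put
\begin{align}
E_\rho=\max_Q\,\{\rho R(D,Q)-\KL(Q\|P)\}. \label{exponent}
\end{align}

\begin{defi} \label{decstrategy}
A sequence of strategies, one for each $n$, is \emph{decoupled} if every critical sequence $(Q_n,\mathcal{C}_n)$ is decoupled in which $\mathcal{C}_n$ is an initial segment of the $n$-th strategy and $\lim Q_n$ is a maximizer in (\ref{exponent}).
\end{defi}

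\section{Previous Study} \label{previous}
\begin{theorem}[\cite{AM}] \label{AMthm}
For every $\rho>0$, we have $\log\Gopt=nE_\rho+o(n)$.
\end{theorem}

Let $\mathbb{H}^D_\alpha(X^n)$ be the least R\'enyi entropy of order $\alpha$ of a reproduction that covers $X^n$ almost surely. The one-shot bounds of Saito and Matsushima give the next statement, which is quoted only for comparison.

\begin{theorem}[\cite{SM}]
For every $\rho>0$,
\[
\mathbb{H}^D_{\frac{1}{1+\rho}}(X^n)-\log n-O(1)\le\frac1\rho\log\Gopt\le\mathbb{H}^D_{\frac{1}{1+\rho}}(X^n).
\]
\end{theorem}

Besides elementary type counting, we use the following standard facts.
\begin{itemize}
\item[(F1)] $R(D,Q)$ is continuous. Every type class $\cT(Q)$ is covered by $e^{nR(D,Q)+o(n)}$ guesses, uniformly in $Q$ \cite{CK}.
\item[(F2)] For proper $Q$ there is $\lambda>0$ such that every optimal test channel has distortion exactly $D$ and the form $W(a|x)\propto q(a)e^{-\lambda d(x,a)}$. Here $q$ is its output law, and $q$ maximizes $\sum_xQ(x)\log\sum_aq(a)e^{-\lambda d(x,a)}$ \cite{Berger}.
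\item[(F3)] A law $\nu$ and a product law $\pi$ on $\cX^n$ have a coupling with expected Hamming distance at most $\sqrt{n\KL(\nu\|\pi)/2}$ \cite{Marton}.
\item[(F4)] A sum of independent Bernoulli variables with means $p_j$ is within total variation distance $\sum_jp_j^2$ of $\Poi(\sum_jp_j)$ \cite{LeCam}.
\end{itemize}
By Condition \ref{rank}, the objective in (F2) is strictly concave, so $W$ is unique. Let $\cA$ be the support of $q$. The columns $W(a|\cdot)$, $a\in\cA$, are positive and linearly independent. Since $R(D,Q)>0$, we also have $|\cA|\ge2$ and
\begin{align}
\sum_{x,a}Q(x)q(a)d(x,a)>D. \label{drift}
\end{align}

\section{Main Results} \label{main}
Recall that $D>0$ and Condition \ref{rank} are in force.

\subsection{Rigidity and the Poisson Converse}
\begin{theorem} \label{rigid}
Let $\mu$ be a visible law of any critical sequence. If $C_1,\ldots,C_k$ are pairwise independent given $X$, then they are mutually independent given $X$.
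\end{theorem}

The next theorem gives the converse bounds for covering. Its second part does not assume decoupling.

\begin{theorem} \label{poisson}
(i) Every decoupled critical sequence satisfies
\[
\PP[N=0]\ge e^{-t_n}-o(1).
\]
(ii) Every critical sequence with $\liminf\PP[N\ge1]>0$ satisfies $\liminf\PP[N\ge k]>0$ for all $k$.
\end{theorem}

Decoupling follows from crude estimates, in which a factor $e^{o(n)}$ may be lost.

\begin{theorem} \label{criteria}
A critical sequence is decoupled if either of the following holds.
\begin{itemize}
\item[(a)] No sequence in $\cT(Q_n)$ is covered by more than $e^{o(n)}$ distinct guesses.
\item[(b)] Uniformly over joint types $V$ on $\hX^2$, at most $\exp\{n\max(R,2R-I(V))+o(n)\}$ pairs of distinct guesses have joint type $V$, where $I(V)$ is the mutual information of $V$.
\end{itemize}
\end{theorem}

For achievability, pairwise independence is enough.

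\begin{theorem} \label{pairwise}
Let $n$-types $Q_n$ converge to a proper $Q$, and let $\log M_n\le nR(D,Q)+o(n)$. Let $\mathcal{C}_n$ be a random list, independent of $\bX$, of $M_n$ pairwise independent guesses. Suppose that the law of each guess is invariant under permutations of the coordinates, and that $t_n=\E[N]$ (averaged over the list too) is bounded. Then
\[
\E\,\big\|\PP[N\in\cdot\mid\mathcal{C}_n]-\Poi(t_n)\big\|\to0 .
\]
\end{theorem}

\subsection{Asymptotics for a Stationary Memoryless Source}
\begin{theorem} \label{moment}
Let $\rho>0$ and $E_\rho>0$. There is a decoupled sequence of $D$-admissible strategies with
\begin{align}
\E[G(X^n)^\rho]\le(1+o(1))\,\Gb. \label{ach}
\end{align}
Conversely, every decoupled sequence of $D$-admissible strategies satisfies
\begin{align}
\E[G(X^n)^\rho]\ge(1-o(1))\,\Gb. \label{conv}
\end{align}
\end{theorem}

Combining (\ref{conv}) with Theorem \ref{criteria} gives a statement about arbitrary strategies.

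\begin{cor}
Let $E_\rho>0$, and suppose that $D$-admissible strategies satisfy $\liminf\E[G(X^n)^\rho]/\Gb<1$. Then there are constants $c,T>0$ with the following property. For infinitely many $n$, some initial segment of the strategy covers the sequences of some type class at most $T$ times on average, and covers one of them with at least $e^{cn}$ distinct guesses.
\end{cor}

Call the source \emph{symmetric} if $\cX=\hX$ is an abelian group, $P$ is uniform, $d(x,a)$ depends only on $x-a$, and $R(D,P)>0$. Every guess then covers $X^n$ with the same probability $v_n=e^{-nR(D,P)+o(n)}$. Moreover $P$ maximizes $R(D,\cdot)$, so it is the unique maximizer in (\ref{exponent}).

\begin{theorem} \label{symmetric}
For a symmetric source and $\rho>0$, the optimum over decoupled strategies in Theorem \ref{moment} is
\begin{align}
\Gb=(1+o(1))\,\Gamma(1+\rho)\,v_n^{-\rho}. \label{gamma}
\end{align}
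The optimum over all $D$-admissible strategies satisfies
\begin{align}
\frac1{1+\rho}<\liminf_{n\to\infty}v_n^\rho\,\Gopt\le\limsup_{n\to\infty}v_n^\rho\,\Gopt\le\Gamma(1+\rho). \label{strict}
\end{align}
\end{theorem}

\begin{remark}
For fair bits with Hamming distortion and $0<D<1/2$, the best decoupled strategy makes on average
\[
(1+o(1))\,\frac{1-2D}{1-D}\;2^n\Big/\binom{n}{\lfloor nD\rfloor}
\]
guesses. This is twice the sphere-covering bound. At $D=0$ enumeration attains that bound, so the assumption $D>0$ cannot be dropped.
\end{remark}

\section{Proof of Main Results} \label{proofs}
Theorem \ref{criteria} is proved in Appendix \ref{appcriteria}. In Sections \ref{secentropy} to \ref{secpoisson} we fix a critical sequence, and $W$, $q$ and $\cA$ refer to its limit $Q$.

\subsection{Entropy Bounds for Visible Laws} \label{secentropy}
\begin{lem} \label{typical}
For fixed $L$ and $\delta>0$, the expected number of $j\in\cN_L(\bX)$ with $\|\tp(\bX,\bc_j)-Q\times W\|\ge\delta$ tends to zero, uniformly over lists of length $M_n$. Hence each $(X,C_i)$ has law $Q\times W$ under every $L$-visible law.
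\end{lem}

\begin{IEEEproof}
For a fixed guess $\bc$, we have $\PP[\tp(\bX,\bc)=V]\le(n+1)^{|\cX|}e^{-nI(V)}$. Every limit of the types being counted has first marginal $Q$, has distortion at most $D$, and differs from $Q\times W$. Since $W$ is the unique optimal test channel, these types satisfy $I(V)\ge R+c$ for some $c>0$ and all large $n$. Now sum over the polynomially many types and the $M_n$ guesses.
\end{IEEEproof}

Let $\mu$ be $L$-visible. By a diagonal argument and the pigeonhole principle, along a subsequence there are joint types $\mu_n\to\mu$ such that
\begin{align}
\mathcal{E}_n=\{\bx\in\cT(Q_n):\tp(\bx,\bc_{j_1},\ldots,\bc_{j_k})=\mu_n\text{ for some }j_1,\ldots,j_k\}
\quad\text{has}\quad|\mathcal{E}_n|\ge e^{-o(n)}|\cT(Q_n)|. \label{En}
\end{align}
\emph{In the rest of this subsection and in the next, $\bX$ is uniform on $\mathcal{E}_n$.} For each $\bx\in\mathcal{E}_n$ select one tuple as in (\ref{En}). This defines random sequences $\bC_1,\ldots,\bC_k$. They are functions of $\bX$, and $H(\bC_i)\le nR+o(n)$.

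Let $J$ be an independent uniform coordinate. For jointly distributed random sequences $\bY$ and $\bB$ define the \emph{deficit}
\[
\Delta(\bY|\bB)=nH(\bY_J|\bB_J)-H(\bY|\bB),
\]
where the first term is not conditioned on $J$. If $\bB$ is absent we write $\Delta(\bY)$. By (\ref{En}), $\Delta(\bX)=o(n)$. The definition gives
\begin{align}
I(\bC;\bY|\bB)=nI(\bC_J;\bY_J|\bB_J)+\Delta(\bY|\bB,\bC)-\Delta(\bY|\bB). \label{identity}
\end{align}
Plain letters $X,Y,B,C$ will denote variables having the limiting joint law of the $J$-th coordinates. The next lemma is proved in Appendix \ref{appdeficit}.

\begin{lem} \label{deficit}
Deficits are nonnegative. Let $\bY\in\cX^n$ be the output of a fixed memoryless channel with input $(\bX,\bB)$.
\begin{itemize}
\item[(i)] $\Delta(\bY|\bB)\le\Delta(\bX|\bB)$.
\item[(ii)] If the channel keeps each letter of $\bX$ with probability $1-\varepsilon$ and otherwise redraws it from $Q$, then $\Delta(\bY|\bB)\le(1-\varepsilon)\Delta(\bX|\bB)$.
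\item[(iii)] If $\Delta(\bX|\bB)=o(n)$ and $(Y,B)$ has the law of $(X,B)$, then $\Delta(\bY)=\Delta(\bX)+o(n)$.
\end{itemize}
\end{lem}

The size of the list enters through one inequality. If $\Delta(\bY)=o(n)$, then (\ref{identity}) and $R=I(C_i;X)$ give
\begin{align}
H(\bC_i|\bY)=H(\bC_i)-I(\bC_i;\bY)\le n\,[I(C_i;X)-I(C_i;Y)]+o(n). \label{budget}
\end{align}

\begin{lem} \label{closed}
Let $\mu$ be $L$-visible, and let $\bB=(\bC_1,\ldots,\bC_l)$ with $l\le k$.
\begin{itemize}
\item[(i)] If $\PP[B=\beta]>0$, then $\PP[X=x,B=\beta]>0$ for all $x$.
\item[(ii)] If $C_1,\ldots,C_l$ are mutually independent given $X$, then $\Delta(\bX|\bB)=o(n)$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Take $\bY$ as in Lemma \ref{deficit}(ii), so that $\Delta(\bY)\le\Delta(\bX)=o(n)$. Put $\phi_B(\varepsilon)=I(B;X)-I(B;Y)$, and define $\phi_{C_i}$ likewise. Then
\[
n\sum_{i\le l}\phi_{C_i}(\varepsilon)+o(n)\overset{(a)}{\ge}H(\bB|\bY)\overset{(b)}{=}I(\bB;\bX)-I(\bB;\bY)\overset{(c)}{\ge}n\phi_B(\varepsilon)+\varepsilon\Delta(\bX|\bB)-o(n).
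\]
Step $(a)$ is subadditivity of entropy with (\ref{budget}). Step $(b)$ holds because $\bB$ is a function of $\bX$. Step $(c)$ uses (\ref{identity}) and Lemma \ref{deficit}(ii). Divide by $n\varepsilon$, let $n\to\infty$ and then let $\varepsilon\downarrow0$:
\begin{align}
\phi_B'(0)+\limsup_{n\to\infty}\frac1n\Delta(\bX|\bB)\le\sum_{i\le l}\phi_{C_i}'(0). \label{first}
\end{align}
The pair $(Y,B)$ has law $(1-\varepsilon)\mu(x,\beta)+\varepsilon Q(x)\mu(\beta)$, whose marginals do not depend on $\varepsilon$. Therefore
\[
\phi_B'(0)=\sum_{x}\sum_{\beta:\,\mu(\beta)>0}\big[\mu(x,\beta)-Q(x)\mu(\beta)\big]\log\mu(\beta|x),
\]
and this is $+\infty$ if (i) fails. The same formula holds for each $C_i$, and there it is finite because $W$ is positive on $\cA$. This proves (i).

In case (ii), $\log\mu(\beta|x)=\sum_i\log W(\beta_i|x)$. Hence $\phi_B'(0)=\sum_i\phi'_{C_i}(0)$, and (\ref{first}) gives the claim.
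\end{IEEEproof}

\subsection{Proof of Theorem \ref{rigid}}
We use induction on $k$, the case $k=2$ being the hypothesis. Let $k\ge3$. Marginals of visible laws are visible, so any $k-1$ of the $C_i$ are mutually independent given $X$. Put $\bB=(\bC_1,\ldots,\bC_{k-1})$ and $\bC=\bC_k$. By Lemma \ref{closed}(ii), $\Delta(\bX|\bB)=o(n)$. This allows us to perturb $\bX$ by noise that depends on $\bB$.

Fix letters $x\ne x'$ and $\beta\in\cA^{k-1}$. Consider the memoryless channel that outputs $x'$ with probability $\varepsilon/\mu(x,\beta)$ on input $(x,\beta)$, outputs $x$ with probability $\varepsilon/\mu(x',\beta)$ on input $(x',\beta)$, and otherwise keeps the source letter. Let $\bY$ be its output. Then $(Y,B)$ has the law of $(X,B)$, so $\Delta(\bY)=o(n)$ by Lemma \ref{deficit}(iii). Hence
\begin{align*}
n[I(C;X)-I(C;Y)]+o(n)&\overset{(a)}{\ge}H(\bC|\bY,\bB)=I(\bC;\bX|\bB)-I(\bC;\bY|\bB)\\
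&\overset{(b)}{\ge}n[I(C;X|B)-I(C;Y|B)]-o(n).
\end{align*}
Step $(a)$ is (\ref{budget}). Step $(b)$ uses (\ref{identity}), the bound $\Delta(\bX|\bB)=o(n)$, and Lemma \ref{deficit}(i) with $(\bB,\bC)$ in place of $\bB$. We obtain
\begin{align}
H(C|Y,B)-H(C|X,B)\le H(C|Y)-H(C|X). \label{single}
\end{align}

On $\cA$, define $p_\beta=\mu(\cdot|x,\beta)$, $p'_\beta=\mu(\cdot|x',\beta)$ and $\Lambda=W(\cdot|x)/W(\cdot|x')$. The channel adds $\varepsilon(p'_\beta-p_\beta)$ to $\mu(x,\beta,\cdot)$ and subtracts the same vector from $\mu(x',\beta,\cdot)$. Differentiating (\ref{single}) at $\varepsilon=0$ gives
\[
\KL(p_\beta\|p'_\beta)+\KL(p'_\beta\|p_\beta)\le\sum_a\big(p_\beta(a)-p'_\beta(a)\big)\log\Lambda(a).
\]
In particular the left side is finite. With $r_\beta=\sum_ap_\beta(a)/\Lambda(a)$ and $r'_\beta=\sum_ap'_\beta(a)\Lambda(a)$, this inequality reads
\begin{align}
\KL\Big(p_\beta\,\Big\|\,\frac{p'_\beta\Lambda}{r'_\beta}\Big)+\KL\Big(p'_\beta\,\Big\|\,\frac{p_\beta}{\Lambda r_\beta}\Big)\le\log r_\beta+\log r'_\beta. \label{key}
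\end{align}
It holds for every $\beta\in\cA^{k-1}$. We average it against the positive weights
\[
\pi(\beta)=W(\beta_1|x)\prod_{i=2}^{k-1}W(\beta_i|x').
\]
Given $X=x$, both $(C_1,\ldots,C_{k-1})$ and $(C_2,\ldots,C_k)$ are independent tuples. Thus $\sum_{\beta_1}W(\beta_1|x)p_\beta=W(\cdot|x)$ for all $\beta_2,\ldots,\beta_{k-1}$, which gives $\sum_\beta\pi(\beta)r_\beta=1$. Arguing in the same way given $X=x'$, and summing first over $\beta_2$, gives $\sum_\beta\pi(\beta)r'_\beta=1$. This is where $k\ge3$ is used.

By Jensen's inequality, the $\pi$-average of the right side of (\ref{key}) is at most zero, with equality only if $r_\beta=r'_\beta=1$ for all $\beta$. The left side is nonnegative. Hence equality holds, and $p_\beta=p'_\beta\Lambda$ for all $\beta$.

Since $x$ and $x'$ were arbitrary, $g_\beta(a)=\mu(a|x,\beta)/W(a|x)$ does not depend on $x$. It satisfies $\sum_{a\in\cA}W(a|x)(g_\beta(a)-1)=0$ for every $x$. The columns of $W$ are linearly independent, so $g_\beta\equiv1$. Thus $C$ is independent of $B$ given $X$. \hfill$\blacksquare$

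\subsection{Proof of Theorem \ref{poisson}} \label{secpoisson}
By \emph{$m$ random swaps} we mean the following operation on a source sequence. Choose independent uniform positions $J_1,\ldots,J_{2m}$, and exchange the letters at $J_{2s-1}$ and $J_{2s}$ for $s=1,\ldots,m$. Every choice of positions preserves the uniform law on $\cT(Q_n)$. The number $m$ stays fixed as $n\to\infty$, so the positions are distinct with probability tending to one.

Fix $k$ guesses. Suppose that the source sequence and the guesses show the columns $(x,\beta)$ and $(x',\beta')$ at two swapped positions. The $k$ distortions then change by the vector $\xi$ with entries
\begin{align}
\xi_i=d(x',\beta_i)+d(x,\beta'_i)-d(x,\beta_i)-d(x',\beta'_i). \label{xi}
\end{align}
Let $\Xi_m$ be the sum of $m$ independent copies of $\xi$, with both columns drawn independently from a law $\mu$. If the joint type is close to $\mu$ and $n$ is large, the total change in the distortions is close to $\Xi_m$ in total variation. If each $(X,C_i)$ has law $Q\times W$, then every entry of $\xi$ has positive mean by (\ref{drift}). In particular, for $k=1$ and $\mu=Q\times W$,
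\[
\eta_m:=\PP[\Xi_m\le0]\to0\qquad(m\to\infty).
\]

\begin{lem} \label{lift}
For every $L$, each $L$-visible law is visible, and $\E|\cN_L(\bX)|$ is bounded.
\end{lem}

\begin{IEEEproof}
Let $\mu$ be $L$-visible. Exchanging $\beta$ and $\beta'$ in (\ref{xi}) negates $\xi$, so the support of $\xi$ is symmetric by Lemma \ref{closed}(i). For large $m$, all entries of $\Xi_m$ exceed $L$ with positive probability. By symmetry of the support, all entries are below $-L$ with some probability $\gamma>0$.

Take a tuple in $\cN_L(\bx)$ whose joint type with $\bx$ is close enough to $\mu$. With probability at least $\gamma/2$, all its guesses cover the swapped sequence. The joint type changes by $O(m/n)$, and the swapped sequence is uniform when $\bx$ is. Hence $\mu$ is visible.

The same argument for single guesses, with $\mu=Q\times W$ and Lemma \ref{typical}, gives $t_n\ge(\gamma/2)\E|\cN_L(\bX)|-o(1)$.
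\end{IEEEproof}

Now let $\bY$ be uniform on $\cT(Q_n)$, and generate $\bX$ from $\bY$ by $m$ random swaps. Let $Z=(\bY_{J_1},\ldots,\bY_{J_{2m}})$ record the selected letters but not their positions. Define
\[
p_j=\PP[\bc_j\text{ covers }\bX\mid\bY,Z],\qquad S=\sum_jp_j .
\]
Then $\E[S]=t_n$. Also $p_j=0$ unless $j\in\cN_L(\bY)$, where $L=2m\max_{x,a}d(x,a)$.

\begin{lem} \label{small}
For fixed $m$, we have $\E\sum_jp_j^2\le4t_n\eta_m+o(1)$.
\end{lem}

\begin{IEEEproof}
Let $\bX'$ be a copy of $\bX$ that is conditionally independent of it given $(\bY,Z)$. The pair $(\bX,\bX')$ is exchangeable, so
\[
\E[p_j^2]=\PP[\bc_j\text{ covers }\bX\text{ and }\bX']\le2\,\PP[\bc_j\text{ covers }\bX,\ d_n(\bX',\bc_j)\le d_n(\bX,\bc_j)].
\]
Condition on a value of $\bX$ with $\tp(\bX,\bc_j)$ close to $Q\times W$. The positions $J_s$ are still independent and uniform, and $\bY$ is obtained by undoing the swaps. So $d_n(\bY,\bc_j)-d_n(\bX,\bc_j)$ is close in law to $\Xi_m$, and $Z$ is close in law to $Q^{2m}$.

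The positions used for $\bX'$ are independent and uniform among those where $\bY$ shows the letters $Z_s$. Their columns are therefore close in law to $(Q\times W)^{2m}$, and $d_n(\bX',\bc_j)-d_n(\bY,\bc_j)$ is also close in law to $\Xi_m$.

If the two differences have a nonpositive sum, then one of them is nonpositive. This has conditional probability at most $2\eta_m$ plus an error that vanishes as the type approaches $Q\times W$ and $n\to\infty$. Sum over $j$, and discard the other types by Lemma \ref{typical}.
\end{IEEEproof}

\emph{Proof of (i).} Let $\mu$ be $L$-visible, hence visible. Partition the indices into classes by the relation $\PP[C_i=C_{i'}]=1$. Because the sequence is decoupled, representatives of different classes are pairwise independent given $X$. By Theorem \ref{rigid} they are mutually independent given $X$.

Fix $K$ and $\delta$. By Lemma \ref{lift} and (V), outside an event of probability $O(1/K)+o(1)$ the set $\cN_L(\bY)$ has at most $K$ elements, and the joint type of all its guesses with $\bY$ is within $\delta$ of such a law $\mu$. Condition on such a $\bY$ and on $Z$. Up to total variation $O(m\delta)+o(1)$, the positions are distinct and the columns of these guesses at the positions $J_s$ are independent with laws $\mu(\cdot|Z_s)$.

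In this idealized model, guesses in different classes receive independent distortion increments. Guesses in the same class receive identical increments, so their covering events are nested. The probability that no guess covers $\bX$ is therefore at least the product of the individual failure probabilities. Letting $n\to\infty$, then $\delta\to0$ and then $K\to\infty$, we get
\[
\PP[N=0]\ge\E\prod_j(1-p_j)-o(1)\overset{(a)}{\ge}\E[e^{-S}]-\E\sum_jp_j^2-o(1)\overset{(b)}{\ge}e^{-t_n}-4t_n\eta_m-o(1).
\]
Step $(a)$ uses $|e^{-p}-(1-p)|\le p^2$. Step $(b)$ uses Jensen's inequality and Lemma \ref{small}. Letting $m\to\infty$ proves (i).

We record a by-product. If every visible pair is conditionally independent, then the covering events of the idealized model are independent, and (F4) gives
\begin{align}
\E\,\big\|\PP[N\in\cdot\mid\bY,Z]-\Poi(S)\big\|\le\E\sum_jp_j^2+o(1). \label{cox}
\end{align}

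\emph{Proof of (ii).} Suppose that $\PP[N\ge k]\to0$ along a subsequence, and restrict to it. No law of a $k$-tuple is then visible. By Lemma \ref{lift} and (V), $|\cN_L(\bY)|<k$ with probability tending to one. On that event $S^2\le k\sum_jp_j^2$. Thus
\[
\PP[N\ge1]\le\E\min\{S,1\}\le\sqrt{4kt_n\eta_m}+o(1)
\]
for every $m$, so $\PP[N\ge1]\to0$ along the subsequence. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{pairwise}}
For a list $\mathcal{C}$, let $\kappa(\mathcal{C})$ be the probability that $\cN_0(\bX)$ contains two indices whose guesses have a joint type with $\bX$ satisfying $I(C_1;C_2|X)\ge n^{-1/2}$.

Condition two random guesses on $\bX$ and on their separate joint types with $\bX$. They are then independent and uniform on conditional type classes. Hence a given joint type of the triple has conditional probability at most $n^{O(1)}e^{-nI(C_1;C_2|X)}$. Summing over pairs and types,
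\begin{align}
\E[\kappa(\mathcal{C}_n)]\le t_n^2\,n^{O(1)}e^{-\sqrt n}. \label{kappa}
\end{align}

Fix $T$. Outside probability $t_n/T+o(1)$, the list satisfies $\kappa\le1/n$ and $\E[N|\mathcal{C}_n]\le T$. Every sequence of such lists is critical, and all its visible pairs are conditionally independent. So (\ref{cox}) holds uniformly over these lists, as one sees by choosing the worst list for each $n$. The proof of Lemma \ref{small} is uniform in the list, so its conclusion holds after averaging over the list.

Given $(\bY,Z)$, each $p_j$ is a function of the $j$-th guess alone, so the $p_j$ are pairwise independent. By permutation invariance, a random guess covers all sequences of $\cT(Q_n)$ with the same probability. Hence $\E[S|\bY,Z]=t_n$, and $\E(S-t_n)^2\le\E\sum_jp_j^2$.

Since $\|\Poi(S)-\Poi(t_n)\|\le|S-t_n|$, the quantity in the theorem is at most
\[
t_n/T+4t_n\eta_m+\sqrt{4t_n\eta_m}+o(1).
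\]
Let $T$ and $m$ tend to infinity. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{moment}}
For a strategy and a source type $Q$, let $t_Q(M)$ be the mean number of the first $M$ guesses that cover a uniform element of $\cT(Q)$. It depends only on the types of the guesses.

\emph{Proof of (\ref{ach}).} Take a blind strategy with moment at most $(1+1/n)\Gb$. By Markov's inequality, its realization has moment at most $(1+1/n)^2\Gb$ with probability at least $1/(n+1)$. Such a realization is $D$-admissible.

For each type $Q$, apply (\ref{kappa}) to the longest initial segment, possibly infinite, with $t_Q\le n$. Outside probability $o(1/n)$, all these segments have $\kappa\le1/n$. Realizations with both properties exist for large $n$, and they form a decoupled sequence.

\emph{Proof of (\ref{conv}).} Let $q_1,q_2,\ldots$ be the types of the given guesses. Fix an integer $\ell$ and a number $T>\rho\ell$. We build a blind strategy with random types, in blocks of $\ell+2$ guesses. Block $b$ uses
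\begin{itemize}
\item the types $q_{(b-1)\ell+1},\ldots,q_{b\ell}$,
\item one type drawn uniformly from the list $q_1,\ldots,q_{b\ell}$, and
\item one type drawn uniformly from all $n$-types on $\hX$.
\end{itemize}
All draws are independent. By (F1), the last guess of a block covers a sequence of type $Q$ with probability at least $u_Q=e^{-n(R(D,Q)+\gamma_n)}$, where $0\le\gamma_n\to0$ does not depend on $Q$. Let $K$ be the first successful block. Then $\Gb\le(\ell+2)^\rho\E[K^\rho]$, and given the source type $Q$,
\begin{align}
\PP[K>b\mid Q]\le\exp\Big\{-t_Q(b\ell)-\sum_{i=1}^b\frac{t_Q(i\ell)}{i\ell}-bu_Q\Big\}. \label{tail}
\end{align}

Call $Q$ \emph{dominant} if $\rho R(D,Q)-\KL(Q\|P)\ge E_\rho-\zeta_n$. Since $\E[K^\rho|Q]=O(u_Q^{-\rho})$, the other types contribute at most $n^{O(1)}e^{n(E_\rho-\zeta_n+\rho\gamma_n)}$ to $\E[K^\rho]$. By Theorem \ref{AMthm}, we can let $\zeta_n\to0$ so slowly that this is $o(\Gopt)$. Every limit of dominant types is a maximizer in (\ref{exponent}), and it is proper by Appendix \ref{appproper}.

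Let $Q$ be dominant. Put $w_b=(b+1)^\rho-b^\rho$, so that $\E[K^\rho|Q]=\sum_{b\ge0}w_b\PP[K>b|Q]$. Let $b_1=\lceil n^2/u_Q\rceil$, and let $b_0\ge1$ be the least $b$ such that $t_Q(b\ell)>T$ or $b=b_1$. We split the sum into three ranges.

For $b<b_0$, Theorem \ref{poisson}(i) gives $\PP[G>b\ell|Q]\ge(1-o(1))e^{-t_Q(b\ell)}$. This is uniform in $b$ and $Q$, since a sequence of violations would contain a critical sequence as in Definition \ref{decstrategy}. Thus
\[
\Sigma:=\sum_{b<b_0}w_be^{-t_Q(b\ell)}\quad\text{satisfies}\quad e^{-T}b_0^\rho\le\Sigma\le(1+o(1))\,\E\big[\lceil G/\ell\rceil^\rho\,\big|\,Q\big],
\]
and by (\ref{tail}) this range contributes at most $\Sigma$.

For $b_0\le b<b_1$, the right side of (\ref{tail}) is at most $e^{-T}(b_0/(b+1))^{T/\ell}$. This range contributes at most
\[
e^{-T}\int_{b_0}^\infty\rho s^{\rho-1}\Big(\frac{b_0}{s}\Big)^{T/\ell}ds=e^{-T}b_0^\rho\,\frac{\rho\ell}{T-\rho\ell}\le\frac{\rho\ell}{T-\rho\ell}\,\Sigma .
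\]

The range $b\ge b_1$ contributes at most $e^{-n^2/2}\sum_bw_be^{-bu_Q/2}=e^{-n^2/2+O(n)}$.

Since $E_\rho>0$, we have $\E[G^\rho]\to\infty$, so $\E[(G+\ell)^\rho]=(1+o(1))\E[G^\rho]$. Averaging over $Q$ gives
\[
\Gb\le(1+o(1))\Big(1+\frac2\ell\Big)^\rho\frac{T}{T-\rho\ell}\,\E[G^\rho].
\]
Let $n\to\infty$, then $T\to\infty$, and then $\ell\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{symmetric}}
Take a decoupled sequence of strategies, fix $\tau>0$, and put $M=\lfloor\tau/v_n\rfloor$. The type $Q$ of $X^n$ is within $n^{-1/3}$ of $P$ with probability tending to one, and $\E[t_Q(M)]\le\tau$. For these types and any fixed $T$,
\[
\PP[G>M|Q]\ge e^{-t_Q(M)}-e^{-T}-o(1)
\]
uniformly in $Q$. This is Theorem \ref{poisson}(i) when $t_Q(M)\le T$, and it is trivial otherwise. Jensen's inequality and $T\to\infty$ give
\begin{align}
\liminf_{n\to\infty}\PP[v_nG(X^n)>\tau]\ge e^{-\tau}. \label{exptail}
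\end{align}
By Fatou's lemma, $\liminf v_n^\rho\E[G^\rho]\ge\int_0^\infty\rho\tau^{\rho-1}e^{-\tau}d\tau=\Gamma(1+\rho)$. With (\ref{ach}), this is the lower bound in (\ref{gamma}). Independent uniform guesses make $G$ geometric with parameter $v_n$, which gives the upper bounds in (\ref{gamma}) and (\ref{strict}).

Every strategy satisfies $\PP[v_nG>\tau]\ge1-\tau$, and $\int_0^1\rho\tau^{\rho-1}(1-\tau)d\tau=1/(1+\rho)$. Suppose that $v_n^\rho\E[G^\rho]\to1/(1+\rho)$ along a subsequence. Since the tail of $G$ is monotone, this forces $\PP[v_nG>1]\to0$.

Let $N$ count the covering guesses among the first $\lfloor1/v_n\rfloor$. Then $\E[N]\le1$ and $\PP[N=0]\to0$, so $\E|N-1|\to0$. Hence there are types $Q_n\to P$ with $\E\big[|N-1|\,\big|\,Q_n\big]\to0$. This contradicts Theorem \ref{poisson}(ii) with $k=2$. \hfill$\blacksquare$

\section{Extension: guessing allowing errors} \label{errors}
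Following \cite{SM}, let a strategy now be a finite list, and let $P_e$ be the probability that none of its guesses covers $X^n$. We set $G=\infty$ in that case and charge no cost for it, so the moment is $\E[G^\rho;G<\infty]$. Definition \ref{decstrategy} applies unchanged.

\begin{theorem}
Let the source be symmetric, let $\rho>0$ and $\epsilon\in(0,1)$, and put
\[
\Gamma_{\rho,\epsilon}=\int_0^{\log(1/\epsilon)}\tau^\rho e^{-\tau}d\tau .
\]
(i) Take $\lceil(1+\log(1/\epsilon))/v_n\rceil$ pairwise independent uniform guesses. With probability tending to one, some initial segment has $P_e\le\epsilon$. For the shortest such segment, $v_n^\rho\,\E[G^\rho;G<\infty]\to\Gamma_{\rho,\epsilon}$ in probability over the list.

(ii) Every decoupled sequence of strategies with $P_e\le\epsilon$ satisfies $\liminf v_n^\rho\,\E[G^\rho;G<\infty]\ge\Gamma_{\rho,\epsilon}$.
\end{theorem}

\begin{IEEEproof}
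For (i), the first $M$ guesses have mean multiplicity $Mv_n$ on every type class. Theorem \ref{pairwise} applies uniformly to the types within $n^{-1/3}$ of $P$. It shows that the conditional probability of $\{v_nG>\tau\}$ given the list tends to $e^{-\tau}$ in probability, for each $\tau\le1+\log(1/\epsilon)$. By monotonicity the convergence is uniform in $\tau$. So the shortest segment has length $(\log(1/\epsilon)+o(1))/v_n$, and its moment has the stated limit.

For (ii), the proof of (\ref{exptail}) applies to finite lists. It gives $\PP[\tau<v_nG<\infty]\ge e^{-\tau}-\epsilon-o(1)$. Multiply by $\rho\tau^{\rho-1}$, integrate over $[0,\log(1/\epsilon)]$, and use Fatou's lemma and integration by parts.
\end{IEEEproof}

\begin{remark}
If $|\cX|$ is a prime power, identify $\cX^n$ with a finite field and let $z_1,z_2,\ldots$ be distinct elements of it. For independent uniform $a$ and $b$, the guesses $az_j+b$ are pairwise independent and uniform. Thus a strategy described by $2n$ symbols attains the constant $\Gamma_{\rho,\epsilon}$, for all but a vanishing fraction of the pairs $(a,b)$.
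\end{remark}

\appendix

\subsection{Proof of Lemma \ref{deficit}} \label{appdeficit}
Let $\pi_{\bB}$ be the product law whose $i$-th factor is the conditional law of $\bX_J$ given $\bB_J$, evaluated at the letter $\bB_i$. Expanding the logarithm shows that
\[
\Delta(\bX|\bB)=\E\,\KL(P_{\bX|\bB}\|\pi_{\bB})\ge0 .
\]
For each value of $\bB$, the channel maps $\pi_{\bB}$ to the corresponding product law $\pi'_{\bB}$ for $\bY$. So (i) is the data processing inequality.

Part (ii) is a form of Shearer's inequality. Fix $\bB$, and write $\nu=P_{\bX|\bB}$ and $\pi=\pi_{\bB}$. Let $\delta_i$ be the $i$-th term in the chain rule for $\KL(\nu\|\pi)$. Since $\pi$ is a product, the chain rule and convexity give $\KL(\nu_F\|\pi_F)\le\sum_{i\in F}\delta_i$ for the marginals on any set $F$ of coordinates. Let $F$ be the random set of kept coordinates. The output is a randomized function of $(F,\bX_F)$, so its divergence is at most $\E\sum_{i\in F}\delta_i=(1-\varepsilon)\KL(\nu\|\pi)$.

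For (iii), both conditional deficits are $o(n)$ by (i). By (F3) and Jensen's inequality, $\bX$ can be coupled with a sample from $\pi_{\bB}$ at expected Hamming distance $o(n)$, and likewise $\bY$ with a sample from $\pi'_{\bB}$. The two product laws can be coupled at expected distance $n\|P_{\bX_J\bB_J}-P_{\bY_J\bB_J}\|=o(n)$. Gluing the three couplings and applying Fano's inequality coordinate by coordinate gives $|H(\bX)-H(\bY)|=o(n)$. Since $X$ and $Y$ have the same law, (iii) follows. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{criteria}} \label{appcriteria}
Let $\mu$ be a visible law of $(X,A,B)$, where $A$ and $B$ are single reproduction letters and $\PP[A=B]<1$. We must show that $I(A;B|X)=0$. Let $\mathcal{S}$ be the support of $(A,B)$. By Lemma \ref{closed}(i), $\mu$ has support $\cX\times\mathcal{S}$.

First,
\begin{align}
I(X;B|A)>0. \label{nomarkov}
\end{align}
Otherwise $I(X;A)=I(X;B)$ would give $I(X;A|B)=0$ as well. Then $\mu(x|A=a)=\mu(x|B=b)$ for all $x$ and all $(a,b)\in\mathcal{S}$. The columns $a$ and $b$ of $W$ would be proportional, which forces $a=b$.

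Take $\mu_n$ as in (\ref{En}). One pair of guesses accounts for at most a fraction $e^{-nI(X;A,B)+o(n)}$ of $\cT(Q_n)$. So at least $e^{nI(X;A,B)-o(n)}$ pairs of distinct guesses have as joint type the $(A,B)$-marginal of $\mu_n$. Also
\[
I(X;A,B)=R+I(X;B|A)=2R-I(A;B)+I(A;B|X).
\]
Under (b), these identities and (\ref{nomarkov}) give $I(A;B|X)=0$.

Now assume (a). Dividing the number of pairs by $M_n$, we find a guess $\bc$ with at least $e^{nI_\mu(X;B|A)-o(n)}$ distinct partners of that joint type. Let $\mathcal{Z}$ be the space of real arrays on $\cX\times\mathcal{S}$ whose marginals on $\cX$ and on $\mathcal{S}$ vanish. On $\mathcal{Z}$ define
\[
f(z)=\sum_{x,a,b}z(x,a,b)\,d(x,b),\qquad g(z)=\sum_{x,a,b}z(x,a,b)\log\mu(b|x,a).
\]
By (\ref{drift}), $f(\mu-Q\times\mu_{AB})<0$, so $f\ne0$.

Let $f(z)<0$, and let $\nu=\mu+\varepsilon z$ with $\varepsilon>0$ so small that $\nu$ is positive on $\cX\times\mathcal{S}$. The space $\mathcal{Z}$ has a basis of integer arrays. Hence there are joint types $\nu_n\to\nu$ with the same $X$-marginal and $(A,B)$-marginal as $\mu_n$.

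Draw $\bx$ uniformly among the sequences whose joint type with $\bc$ is the $(X,A)$-marginal of $\nu_n$. Each partner $\bc'$ satisfies $\tp(\bx,\bc,\bc')=\nu_n$ with probability $e^{-nI_\nu(X;B|A)+o(n)}$. For large $n$ it then covers $\bx$, because $f(z)<0$. So some $\bx\in\cT(Q_n)$ is covered by at least
\[
\exp\{n[I_\mu(X;B|A)-I_\nu(X;B|A)]-o(n)\}
\]
distinct guesses. By (a), $I_\nu(X;B|A)\ge I_\mu(X;B|A)$. Differentiating at $\varepsilon=0$ gives $g(z)\ge0$.

Thus $g\ge0$ on the half-space $\{f<0\}$, so $g=-sf$ for some $s\ge0$. The arrays orthogonal to $\mathcal{Z}$ are the sums of a function of $x$ and a function of $(a,b)$. Therefore
\[
\mu(b|x,a)=h(x)\,K(a,b)\,e^{-sd(x,b)}\qquad(x\in\cX,\ a\in\cA,\ b\in\hX),
\]
where $h>0$ and $K$ vanishes outside $\mathcal{S}$. If $s=0$, normalization shows that $\mu(b|x,a)$ does not depend on $x$, contrary to (\ref{nomarkov}). So $s>0$. The sum $\sum_bK(a,b)e^{-sd(x,b)}=1/h(x)$ does not depend on $a$, and by Condition \ref{rank} neither does $K(a,\cdot)$. Hence $I(A;B|X)=0$. \hfill$\blacksquare$

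\subsection{Maximizers in (\ref{exponent}) Are Proper} \label{appproper}
Let $E_\rho>0$ and let $Q$ be a maximizer. Then $R(D,Q)>0$. Suppose that $Q(x_0)=0$, and put $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon\delta_{x_0}$. Conditioning on whether $X=x_0$ gives
\[
R(D,Q_\varepsilon)\ge(1-\varepsilon)R\big(D/(1-\varepsilon),Q\big)\ge R(D,Q)-O(\varepsilon),
\]
where the last step uses convexity in the distortion level and $D>0$. On the other hand, $\KL(Q_\varepsilon\|P)=\KL(Q\|P)-\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. For small $\varepsilon$ this contradicts the maximality of $Q$. \hfill$\blacksquare$

\end{document}
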